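# SEMANTIC ENTROPY INHERITS THE COMPUTATIONAL GAP OF RECOVERY: EXACT CRAMÉR–RAO BOUNDS UNDER A NOISY JUDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a weak judge compares $n$ sampled answers in pairs, the entropy of their meanings can be estimated at the optimal rate without grouping them. We ask whether it can also be estimated with the optimal variance. At the recovery scale $n\Delta^2\asymp1$, for any fixed number of meanings with distinct proportions and almost every judge strength, we find the limiting Fisher information of the verdict graph. It is an explicit function of the fixed point that describes Bayes-optimal grouping. The same function, evaluated at the fixed point reached by message passing, is the information available to polynomials of bounded degree, and tree counts attain it. The two values coincide if and only if message passing groups the answers optimally. Otherwise the entropy has two different Cramér–Rao bounds, whose ratio can be arbitrarily large. Finally, any regular polynomial-time estimator that beats the larger bound can be converted into a polynomial-time algorithm that groups better than message passing. Under the standard conjecture that no such algorithm exists, this determines the best asymptotic variance attainable in polynomial time.

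## 1 INTRODUCTION

Semantic entropy measures a language model's uncertainty by how its sampled answers spread over meanings (Kuhn et al., 2023). Anonymous (2026) models the judge that compares the answers as a channel: a pair is declared equivalent with probability $q+\Delta$ within a meaning and $q$ across meanings. That paper separates two tasks. When $n\Delta^2\to0$ the answers cannot be grouped, yet small subgraph counts estimate the entropy at the minimax rate.

This leaves open whether grouping is ever needed. Rates cannot settle the question, because once grouping becomes partly possible, at $n\Delta^2\asymp1$, moment estimators already converge at rate $n^{-1/2}$. Any benefit lies in the asymptotic variance. The Fisher information that governs this variance involves a sum over all labellings, with labels that never become known.

We compute that information and identify the part of it that fast algorithms can use. At this precision, improving on tree counts for the entropy is at least as hard as improving on message passing for the grouping.

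**Contributions.** Let $Q_*$ and $Q_{\rm alg}$ be the overlaps reached by Bayes-optimal grouping and by message passing. Equation (4) below assigns an explicit quadratic form $\mathcal I_Q$ to each.

- The graph is locally asymptotically normal with Fisher information $\mathcal I_{Q_*}$ per answer (Theorem 3).
- The information in polynomials of degree $d$ tends to $\mathcal I_{Q_{\rm alg}}$ as $d$ grows. An estimator that only counts trees attains it (Theorem 4).
- Any polynomial-time statistic with more information yields a polynomial-time grouping that beats message passing (Theorem 6).
- If $Q_*\neq Q_{\rm alg}$, the two informations differ in every direction. The resulting loss for the entropy can be arbitrarily large (Theorem 8 and Proposition 9).

The first three results hold for every block model at this scale with a positive semidefinite kernel and distinct expected degrees. All four are unconditional. Only the lower bound against all polynomial-time estimators, Corollary 7, assumes a conjecture.

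## 2 Related work

**The closest prior results.** Anonymous (2026) bounds the Fisher information along one path, for three meanings and small $n\Delta^2$. Yu & Liu (2026) obtain the rate for every fixed number of meanings. They also show that averages over trees attain the local minimax constant when $n\Delta^2\le n^{-\kappa}$ for some $\kappa>0$. At the other extreme, Bickel et al. (2013) prove asymptotic normality of maximum likelihood when the labels are recoverable, so that hiding them costs nothing. We treat the scale between these regimes, where trees of every size contribute and may still fall short. Estimation from subgraph counts is developed by Bickel et al. (2011).

**Recovery and its computational gap.** The Bayes-optimal overlap comes from the replica formula (Lelarge & Miolane, 2019; Mourrat, 2020). Approximate message passing can stop at a smaller overlap and is conjectured to be optimal in polynomial time (Lesieur et al., 2017). For rank-one Gaussian models, its optimality among polynomials is proved at constant degree by Montanari & Wein (2022) and at growing degree by Li (2026) and Fu et al. (2026). These results concern the labels. Rush et al. (2022) give low-degree thresholds for testing between two planted models, whereas our gap is in the variance of a parameter that is easy to estimate. Ding et al. (2025) turn recovery algorithms into tests. Our reduction runs the other way, from a global statistic to the labels.

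**Techniques.** Theorem 3 follows the strategy of El Alaoui et al. (2017) for rank-one overlaps: a constrained interpolation bound, then the cavity method (Talagrand, 2011). In rank one, our operators $\mathcal C$ and $1-\mathcal L$ reduce to the two eigenvalues of their cavity matrix. The passage to Gaussian noise is that of Krzakala et al. (2016). Theorem 4 uses the orthogonal expansions of Janson (1994) and the description of message passing by trees (Montanari & Wein, 2022; Jones & Pesenti, 2024). The statistic in Theorem 6 is a subsampling jackknife.

## 3 Setup and the estimator

**Model.** Let $x_1,\dots,x_K$ be known vectors spanning $\mathbb R^r$, with $K\ge2$. The labels $Z_i$ are i.i.d. from $\theta$, and $X_i:=x_{Z_i}$. Given the labels, the verdicts are independent:

$$A_{ij}\sim{\rm Bern}(q+\Delta\,X_i\cdot X_j),\qquad \Delta=\sqrt{\lambda q(1-q)/n}.\tag{1}$$

The *judge model* is the case $x_c=e_c$, the standard basis of $\mathbb R^K$. The target is $H(\theta)=-\sum_c\theta_c\log\theta_c$.

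**Assumption 1.** The values $q\in(0,1)$ and $\lambda>0$ are fixed and known, every $\theta_c$ is positive, and the numbers $x_c\cdot\mathbb EX_1$ are distinct. In the judge model the last condition says that the $\theta_c$ are distinct.

For matrices, $U\cdot V={\rm tr}(U^\top V)$ and $|U|^2=U\cdot U$. A *direction* is a vector $h$ with $\sum_ch_c=0$. Its score is $\varphi(x_c):=h_c/\theta_c$.

**The one-answer channel.** For $P\succeq0$, observe $y=PX+P^{1/2}z$, where $X=x_Z$, $Z\sim\theta$ and $z$ is standard Gaussian. Let $\pi\in\mathbb R^K$ be the posterior of $Z$. Let $m$ and $C$ be the posterior mean and covariance of $X$. Put

$$\Psi(P):=\mathbb E\log\sum_c\theta_ce^{x_c\cdot y-x_c^\top Px_c/2},\qquad\Gamma(P):=\mathbb E\,mm^\top .$$

The standard identities are $\partial_ym=C$, $\ 2\nabla\Psi=\Gamma$ and $D\Gamma(P)[V]=\mathbb E[CVC]$ (Reeves et al., 2018). In particular, $\Gamma$ is nondecreasing.

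A *fixed point* is a solution of $Q=\Gamma(\lambda Q)$, and its channel is the one with $P=\lambda Q$. Iterating from $0$ gives the smallest fixed point $Q_{\rm alg}$. This iteration is the state evolution of message passing. Let $Q_*$ maximize

$$F(Q):=\Psi(\lambda Q)-\lambda|Q|^2/4\qquad\text{over }Q\succeq0.\tag{2}$$

At a fixed point, define three operators on $r\times r$ matrices:

$$\mathcal CU:=\lambda\mathbb E[CUC],\qquad\mathcal BU:=\lambda\mathbb E[CUmm^\top],\qquad\mathcal LU:=U-\mathcal CU+\mathcal B(U^\top).\tag{3}$$

The fixed point is *stable* if $\|\mathcal C\|<1$. Call $\lambda$ *generic* if $Q_*$ is unique and both $Q_*$ and $Q_{\rm alg}$ are stable.

**Proposition 1** (proved in Appendix A). *Every maximizer of $F$ is a fixed point, every fixed point is positive definite, and almost every $\lambda$ is generic.*

**The information of a fixed point.** Put $c_\varphi:={\rm Cov}(X,\varphi(X)\mid y)$ and $B:=\mathbb E[c_\varphi m^\top]$. Define

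$$\boxed{\ \mathcal I_Q(h):=\mathbb E\big[\mathbb E[\varphi\mid y]^2\big]+\lambda\,{\rm tr}(UB),\qquad U:=\mathcal L^{-1}B.\ }\tag{4}$$

**Lemma 2** (proved in Appendix A). *At a stable, positive definite fixed point, $\mathcal L$ is invertible and $\mathcal I_Q(h)>0$ for $h\ne0$. This needs only that the $x_c$ are distinct and spanning and the $\theta_c$ positive.*

Write $\mathcal I_*$ and $\mathcal I_{\rm alg}$ for (4) at $Q_*$ and $Q_{\rm alg}$. The two Cramér–Rao bounds for the entropy are

$$\sigma_*^2:=\max_{h\neq0}\frac{(\partial_hH)^2}{\mathcal I_*(h)},\qquad\sigma_{\rm alg}^2:=\max_{h\ne0}\frac{(\partial_hH)^2}{\mathcal I_{\rm alg}(h)}.$$

**The estimator.** In the judge model, average $\prod_{e\in T}(A_e-q)/\Delta$ over all copies of a tree $T$. This is unbiased for $\sum_c\theta_c^{|T|}$, where $|T|$ counts vertices. Let $\hat p$ collect these averages over trees with $1$ to $d$ edges. Let $p(\theta)$ be its mean, $\dot p$ the Jacobian of $p$ on the simplex, and $\Sigma_d(\theta):=\lim n\,{\rm Cov}\,\hat p$.

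**Algorithm 1** Weighted tree counts, for $d\ge K-1$.

1. Compute $\hat p$.
2. Invert the estimated power sums of orders $2,\dots,K$. Let $\tilde\theta$ be the sorted real parts of the roots.
3. Set $\hat\theta:=\tilde\theta+(\dot p^\top\Sigma_d^{-1}\dot p)^{-1}\dot p^\top\Sigma_d^{-1}(\hat p-p)$, evaluating $p,\dot p,\Sigma_d$ at $\tilde\theta$.
4. Return $H(\hat\theta)$, or $0$ if a step is undefined.

For fixed $d$ this takes polynomial time. It neither groups the answers nor computes a fixed point.

## 4 The optimal variance

From here on Assumption 1 holds and $\lambda$ is generic.

### 4.1 The two bounds

**Theorem 3** (proved in Appendix B). *The Fisher information of $A$ in direction $h$, divided by $n$, tends to $\mathcal I_*(h)$. For $h_n\to h$,*

$$\log\frac{d\mathbb P_{\theta+h_n/\sqrt n}}{d\mathbb P_\theta}(A)=\zeta_n(h)-\tfrac12\mathcal I_*(h)+o_{\mathbb P}(1),$$

*where $\zeta_n(h)$ is linear in $h$ and converges in law to $N(0,\mathcal I_*(h))$.*

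The Fisher information is the supremum of $(\partial_h\mathbb Ef)^2/{\rm Var}f$ over all statistics $f(A)$. Let $n\,\mathcal I_{n,d}(h)$ be the same supremum over polynomials of degree at most $d$.

**Theorem 4** (proved in Appendix C). *The limit $\mathcal I_d:=\lim_n\mathcal I_{n,d}$ exists and is attained by linear combinations of tree counts. Moreover $\mathcal I_d\uparrow\mathcal I_{\rm alg}$ as $d\to\infty$.*

An estimator is *regular* if, under $\theta+h/\sqrt n$, the law of $\sqrt n(\hat H-H(\theta+h/\sqrt n))$ has a limit that does not depend on $h$. Its asymptotic variance is the variance of that limit.

**Corollary 5** (proved in Appendix C). *In the judge model, the smallest asymptotic variance of a regular estimator of $H$ is $\sigma_*^2$. Algorithm 1 is regular and asymptotically normal, and its asymptotic variance decreases to $\sigma_{\rm alg}^2$ as $d\to\infty$.*

### 4.2 Where the formula comes from

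For grouping, each answer behaves as though it were seen through its own copy of the one-answer channel. Treating these copies as independent gives the first term of (4). But a change of order $n^{-1/2}$ in $\theta$ also moves the overlap, and with it the channel, by order $n^{-1/2}$. The matrix $U$ is that response, and the second term is its contribution.

The second term matters even for a weak judge. As $\lambda\to0$ in the judge model, each term of (4) equals $\lambda(\theta\cdot h)^2+O(\lambda^2)$. Their sum is, to this order, the information in the agreement density.

## 5 Estimation and recovery

### 5.1 Beating tree counts requires beating message passing

The *grouping risk* of an estimate $\hat\pi(A)\in\mathbb R^K$ is $\mathbb E|e_{Z_1}-\hat\pi|^2$. For a fixed point put $\rho(Q):=\mathbb E|e_Z-\pi|^2$. The Bayes risk tends to $\rho(Q_*)$, and message passing approaches $\rho(Q_{\rm alg})$. Appendices B and C recover both facts, the second through tree polynomials.

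Say that *message passing is optimal at $\lambda$* if no randomized polynomial-time algorithm has a grouping risk whose $\liminf$ is below $\rho(Q_{\rm alg})$. Algorithms may use real constants depending on the model parameters.

**Theorem 6** (proved in Appendix D). *Suppose that randomized polynomial-time statistics $f_n$ satisfy ${\rm Var}f_n\le1$ and, for some $h$,*

$$\limsup_n\ (\partial_h\mathbb Ef_n)^2/n>\mathcal I_{\rm alg}(h).$$

*Then message passing is not optimal at any $\lambda'>\lambda$ sufficiently close to $\lambda$.*

The reduction uses $f_n$ as a black box. It evaluates $f_n$ on random subsets of the answers and compares the subsets that contain a given answer with those that omit it. The difference is correlated with the error that message passing makes on that answer.

**Corollary 7** (proved in Appendix D). *If message passing is optimal along a sequence $\lambda'\downarrow\lambda$, every regular polynomial-time estimator of $H$ has asymptotic variance at least $\sigma_{\rm alg}^2$.*

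### 5.2 The two gaps open together

**Theorem 8** (proved in Appendix E). *In the judge model, if $Q_*\ne Q_{\rm alg}$ then $\mathcal I_*(h)>\mathcal I_{\rm alg}(h)$ for every $h\neq0$. Consequently*

$$\sigma_{\rm alg}^2=\sigma_*^2\iff\rho(Q_{\rm alg})=\rho(Q_*).$$

**Proposition 9** (proved in Appendix E). *In the judge model, let $K\ge11$ and let $u$ be the uniform distribution. For almost every $\lambda$ in the nonempty interval $\big(\frac{4K^2\log K}{K-1},K^2\big)$ there is $c>0$ with the following property. For every $\theta$ with distinct coordinates sufficiently close to $u$, the value $\lambda$ is generic and*

$$\sigma_{\rm alg}^2/\sigma_*^2\ \ge\ c\,|\theta-u|^{-2}.$$

## 6 Conclusion

Wherever message passing groups optimally, tree counts come arbitrarily close to the best variance, and grouping adds nothing to the estimation of the entropy. At every other generic strength the graph contains strictly more information. Extracting any of the excess in polynomial time would improve on message passing.

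**Limitations.** The results are asymptotic at fixed $K$, $\theta$ and $\lambda$, with a known channel. They exclude tied proportions and a null set of strengths. The unconditional lower bound covers bounded degree. For general polynomial time we prove a reduction, and the optimality of message passing remains a conjecture.

## A FIXED POINTS AND THE INFORMATION FORMULA

Throughout the appendices,

$$s:=\sqrt{\lambda/n},\qquad\xi_{ij}:=\frac{A_{ij}-q}{\sqrt{q(1-q)}},\qquad\eta_{ij}:=\xi_{ij}-sX_i\cdot X_j.$$

Given the labels, the $\eta_{ij}$ are independent, bounded and centred, with variance $1+O(s)$. The likelihood ratio of a configuration $\sigma\in\{x_1,\dots,x_K\}^n$ against $G(n,q)$ is $\prod_{i<j}(1+s\xi_{ij}\,\sigma_i\cdot\sigma_j)$.

We use the replica formula in the following form (Mourrat, 2020, Theorem 1.1 and Proposition 2.4, with $t=\lambda/2$). Observe $sX_i\cdot X_j$ for $i<j$ and $P_0^{1/2}X_i$ for each $i$, all in independent standard Gaussian noise. Then $n^{-1}$ times the expected log-likelihood ratio against pure noise tends to

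$$\Phi(\lambda,P_0):=\max_{P\succeq0}\ \Psi(P)-\frac{|P-P_0|^2}{4\lambda}.\tag{5}$$

### A.1 Proof of Proposition 1

Only Step 4 uses the distinctness in Assumption 1.

*Step 1 (maximizers).* A maximizer satisfies $(\Gamma(\lambda Q)-Q)\cdot(Q'-Q)\le0$ for all $Q'\succeq0$. Taking $Q'=\Gamma(\lambda Q)$ shows that it is a fixed point.

*Step 2 (uniqueness).* Up to a linear function, $-\Phi$ is a limit of mutual informations. Increasing $\lambda$ or $P_0$ adds a conditionally independent observation, and such an observation adds less information when more is already known. Hence, for $\lambda'\ge\lambda$ and $P_1,P_2\succeq0$,

$$\Phi(\lambda',P_1+P_2)-\Phi(\lambda',P_1)\ge\Phi(\lambda,P_2)-\Phi(\lambda,0).$$

By (5), the derivative of $2\Phi(\lambda,\cdot)$ at $0$ in direction $P$ is $\ell_\lambda(P):=\max Q\cdot P$, the maximum running over maximizers of $F$. Thus $\ell_{\lambda'}(P_1+P_2)\ge\ell_{\lambda'}(P_1)+\ell_\lambda(P_2)$. Being also subadditive, $\ell_\lambda$ is additive, and it is nondecreasing in $\lambda$.

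Let $Q^+$ be a maximizer of largest trace. For $0\preceq P\preceq I$, the identity ${\rm tr}\,Q^+=\ell_\lambda(P)+\ell_\lambda(I-P)$ forces $Q^+\cdot P=\ell_\lambda(P)$. So $Q^+$ dominates every maximizer and is nondecreasing in $\lambda$. The function $\Phi(\lambda,0)$ is convex in $1/\lambda$. Wherever it is differentiable, all maximizers have the same norm, and therefore equal $Q^+$.

*Step 3 (stability).* For $C,C'\succeq0$, write $V=\sum_is_iu_iv_i^\top$ in singular values, and put $V_1=(VV^\top)^{1/2}$ and $V_2=(V^\top V)^{1/2}$. Then

$$0\le V\cdot CVC'=\sum_{i,j}s_is_j(u_i^\top Cu_j)(v_i^\top C'v_j)\le\tfrac12\big(V_1\cdot CV_1C+V_2\cdot C'V_2C'\big).\tag{6}$$

Hence the self-adjoint operator $\mathcal C$ has an eigenvector $V\succeq0$ with eigenvalue $\|\mathcal C\|$.

For $Q=Q^+$ or $Q=Q_{\rm alg}$, the matrix $P(\lambda)=\lambda Q$ is nondecreasing. It therefore has a derivative $P'\succeq0$ almost everywhere. Differentiating $P=\lambda\Gamma(P)$ gives $P'-\mathcal CP'=Q$, so $(1-\|\mathcal C\|)\,V\cdot P'=V\cdot Q$. If $Q\succ0$, this forces $\|\mathcal C\|<1$.

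*Step 4 (definiteness).* A fixed point satisfies $Q\succeq\mathbb EX\,\mathbb EX^\top$. The support of $y$ is the range of $Q$, so it contains the line through $\mathbb EX$. By Assumption 1, the functions $e^{x_c\cdot y}$ are linearly independent on that line. If $a^\top Qa=0$, then $a\cdot m\equiv0$. It follows that $a\cdot x_c=0$ for every $c$, and $a=0$. □

### A.2 A sum of squares

**Lemma A.1.** *Let $w\sim N(0,\lambda\Sigma)$ be independent of $X$, where $\Sigma$ has nullity at most one. Let the vector $v(X,w)$ and the scalar $W(X,w)$ be smooth and bounded, with bounded derivatives. Suppose that $\mathbb Evv^\top=\Sigma$, that $C:=\partial_wv$ is symmetric, and that $\mathcal C$, defined from this $C$ as in (3), has norm below one. Put*

$$B_W:=\mathbb E[\nabla W\,v^\top],\qquad U_W:=(1-\mathcal C)^{-1}B_W,\qquad\mathcal Q(W):=\mathbb EW^2+\lambda\,{\rm tr}(U_WB_W).$$

*Then $\mathcal Q(W)\ge0$. If $\mathcal Q(W)=0$, there is an antisymmetric $\Omega$ such that $U_W=\Omega\Sigma$ and $v^\top\Omega w$ is bounded.*

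*Proof.* Diagonalizing $\Sigma$ shows that $\Omega\Sigma+\Sigma\Omega=U_W-U_W^\top$ has an antisymmetric solution. With $M:=\Omega\Sigma$, the matrix $S:=U_W-M$ is symmetric. Let $\delta:=v^\top\Omega w-\lambda\,{\rm tr}(MC)$, the Gaussian divergence of $\Omega^\top v$. Integration by parts gives $\mathbb E[W\delta]=\lambda\,{\rm tr}(MB_W)$ and

$$\mathbb E\delta^2=\lambda\mathbb E[v^\top\Omega\Sigma\Omega^\top v]+\lambda^2\mathbb E\,{\rm tr}(MCMC)=-\lambda\,{\rm tr}\big(M(1-\mathcal C)M\big).$$

The bilinear form ${\rm tr}(U(1-\mathcal C)U')$ is symmetric, so expanding gives

$$\mathcal Q(W)=\mathbb E(W+\delta)^2+\lambda\,S\cdot(1-\mathcal C)S.$$

Both terms are nonnegative. If both vanish, then $S=0$ and $\delta=-W$. □

*Proof of Lemma 2.* For any solution $U$ of $\mathcal LU=B$, put

$$W_Q:=\mathbb E[\varphi\mid y]+\lambda(X-m)^\top U^\top m.\tag{7}$$

Its gradient in $y$ is $c_\varphi+\lambda CU(X-m)-\lambda CU^\top m$. Therefore

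$$\mathbb E[\nabla W_Q\,m^\top]=B-\mathcal B(U^\top)=U-\mathcal CU,\qquad\mathbb E[\nabla W_Q\,X^\top]=U,\qquad\mathbb E[\varphi W_Q]=\mathcal I_Q(h).\tag{8}$$

Apply Lemma A.1 with $v=m$, $\Sigma=Q$ and $w=y-\lambda QX$. By (8), $U_{W_Q}=U$. Since $\mathbb EW_Q^2=\mathbb E[\mathbb E[\varphi|y]^2]+\lambda\,{\rm tr}(U\mathcal B(U^\top))$, we get $\mathcal Q(W_Q)=\mathcal I_Q(h)$.

Suppose this vanishes. For $w_0$ in the open normal cone of an extreme atom $x_c$, the mean $m$ tends to $x_c$ along $w=tw_0$. Boundedness of $m^\top\Omega w$ then gives $x_c^\top\Omega=0$. The extreme atoms span $\mathbb R^r$, so $\Omega=0$ and $U=0$. Then $\mathbb E[\varphi|y]\equiv0$, and $\varphi=0$ by linear independence of the exponentials. The case $\varphi=0$ shows that $\mathcal LU=0$ forces $U=0$. □

## B PROOF OF THEOREM 3

Write $Q=Q_*$. Let $\sigma^1,\sigma^2,\dots$ be independent draws from the posterior, called replicas. Write $\langle\cdot\rangle$ for the posterior average and $\nu=\mathbb E\langle\cdot\rangle$. Under $\nu$, the true configuration is exchangeable with the replicas. Put

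$$R^{ab}:=\frac1n\sum_i\sigma_i^a(\sigma_i^b)^\top,\qquad D^{ab}:=R^{ab}-Q.$$

### B.1 Exponential concentration

**Lemma B.1.** *For each $\varepsilon>0$ there is $c>0$ with $\nu(|D^{12}|>\varepsilon)\le e^{-cn}$ for large $n$.*

*Proof.* Fix a small $\varepsilon'>0$. Condition on labels whose frequencies are within $\varepsilon'$ of $\theta$, which excludes an exponentially unlikely event. Let $\mathcal Z(\mathcal S)$ be the likelihood ratio summed against the prior over a nonempty set $\mathcal S$ of configurations.

*Step 1 (Gaussian noise).* Since $\xi$ takes two values, $\log(1+s\xi w)=\alpha(w)\xi+\beta(w)$, with $\alpha=sw+O(s^2)$ and $\beta=-s^2w^2/2+O(s^3)$. So $\log\mathcal Z(\mathcal S)$ is convex and $O(\sqrt n)$-Lipschitz in $\eta$. By Talagrand's convex concentration inequality, it is within $\varepsilon'n$ of its mean outside an exponentially unlikely event.

Lindeberg replacement of the $\eta_{ij}$ by standard Gaussians $g_{ij}$ changes that mean by $O(n^2s^3)=o(n)$. Dropping the remainders in $\alpha$ and $\beta$ costs the same order, by Gaussian interpolation. With $w_{ij}=\sigma_i\cdot\sigma_j$, the exponent becomes

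$$\sum_{i<j}\big(sg_{ij}w_{ij}-s^2w_{ij}^2/2\big)+s^2\sum_{i<j}w_{ij}\,X_i\cdot X_j.\tag{9}$$

Changing one label changes (9) by $O(1)$. So by (5), the mean of $n^{-1}\log\mathcal Z(\text{all})$ is $F(Q)+O(\varepsilon')+o(1)$.

*Step 2 (constrained overlap).* Let $\mathcal S_M$ consist of the $\sigma$ with $|n^{-1}\sum_i\sigma_iX_i^\top-M|\le\varepsilon'$. On $\mathcal S_M$, the second sum in (9) is at most

$$\lambda\sum_i\sigma_i^\top MX_i-\lambda n|M|^2/2+O(\varepsilon'n).$$

Use this bound and drop the constraint.

Write $M=PO$ with $P\succeq0$ and $O$ orthogonal. The first sum in (9) is a Gaussian process minus half its variance. Its covariance is $\lambda n|R|^2/2+O(1)$, where $R$ is the overlap of the two configurations. Interpolate to it from $\sqrt\lambda\sum_i\sigma_i^\top P^{1/2}z_i$ minus half its variance, whose covariance is $\lambda nP\cdot R$. The derivative of the mean log-partition function is

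$$\tfrac{\lambda n}4\,\mathbb E\big\langle|P|^2-|R-P|^2\big\rangle+O(1)\le\tfrac{\lambda n}4|M|^2+O(1).$$

Up to $O(\varepsilon')+o(1)$, the mean of $n^{-1}\log\mathcal Z(\mathcal S_M)$ is therefore at most

$$\mathbb E\log\sum_c\theta_ce^{\lambda x_c^\top MX+\sqrt\lambda x_c^\top P^{1/2}z-\lambda x_c^\top Px_c/2}-\frac\lambda4|M|^2=F(O^\top PO)-{\rm KL}(\gamma_O\|\gamma_I),\tag{10}$$

where $\gamma_O$ is the law of $\sqrt\lambda P^{1/2}OX+z$.

*Step 3 (equality).* The left side of (10) is continuous in $M$. It can reach $F(Q)$ only if $O^\top PO=Q\succ0$ and $OX$ has the law of $X$. In that case $O$ permutes the atoms and fixes $\mathbb EX$. Assumption 1 gives $O=I$, so $M=Q$. By compactness, (10) stays a fixed amount below $F(Q)$ on bounded sets where $|M-Q|\ge\varepsilon$. A finite cover by sets $\mathcal S_M$ with small $\varepsilon'$ finishes the proof. □

### B.2 The cavity expansion

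Put $x^a:=\sigma_n^a$. Let $\mathbb E_x$ treat the $x^a$ as replicas of the one-answer channel, holding everything else fixed, and put $\bar x^a:=x^a-m$. With $\tau_i^a:=\sigma_i^a-\langle\sigma_i\rangle$, decompose

$$D^{ab}=D^0+G^a+(G^b)^\top+V^{ab},\qquad G^a:=\frac1n\sum_i\tau_i^a\langle\sigma_i\rangle^\top,\quad V^{ab}:=\frac1n\sum_i\tau_i^a(\tau_i^b)^\top.$$

Here $D^0=\langle D^{12}\rangle$. For $k$ replicas define

$$\Xi:=\sum_{a<b}\big[(\bar x^a)^\top D^{ab}\bar x^b+m^\top V^{ab}m\big]+\sum_{a\ne b}(\bar x^a)^\top\big((G^b)^\top+V^{ab}\big)m.$$

Below, $|D|$ is the largest $|D^{ab}|$ among a bounded number of replicas. The *site average* of a function $g$ is $\hat g:=n^{-1}\sum_ig(\sigma_i^1,\sigma_i^2,\dots)$.

**Lemma B.2.** *Let $g=g(x^1,\dots,x^k)$ satisfy $\mathbb E_xg=0$. Let $f$ depend on the first $n-1$ sites of these replicas. Then $\nu[gf]=O\big(\nu[|f|(|D|+n^{-1/2})]\big)$. More precisely,*

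$$\nu[gf]=\lambda\nu[f\,\mathbb E_x(g\Xi)]+n^{-1/2}\nu[f\,\Theta_g]+O\big(\nu[|f|(|D|^2+n^{-1})]\big),\tag{11}$$

*where $\Theta_g$ is a bounded site average that does not depend on $f$.*

*Proof.* Define $\nu_t$ by changing the data about vertex $n$. Keep each of its verdicts independently with probability $t$, and add a one-answer observation with $P=(1-t)\lambda Q$. Then $\nu_1=\nu$. Under $\nu_0$ the $x^a$ follow $\mathbb E_x$, independently of the other sites.

Put $w^a=\sigma_j^a\cdot x^a$ and $\bar w=\langle w^1\rangle$. Adding the verdict on $\{j,n\}$ reweights the replicas by

$$\mathbb E_\xi\frac{\prod_a(1+s\xi w^a)}{(1+s\xi\bar w)^{k-1}}=1+s^2\sum_{a<b}(w^a-\bar w)(w^b-\bar w)+s^3p(w^1,\dots,w^k,\bar w)+O(s^4).$$

Here $\xi$ is a standardized ${\rm Bern}(q)$ variable and $p$ is a fixed cubic polynomial. Likewise, increasing $P$ by $dP$ reweights them by $1+\sum_{a<b}(x^a-\langle x\rangle)^\top dP\,(x^b-\langle x\rangle)$ to first order.

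Represent posterior averages by fresh replicas and sum over $j$. The presence of any one verdict changes the weights by a factor $1+O(1/n)$. Hence every function $\phi$ of $k$ replicas satisfies

$$\partial_t\nu_t[\phi]=\lambda\nu_t[\phi\,\Xi']+n^{-1/2}\nu_t[\phi\,\Theta]+O(n^{-1})\nu_t|\phi|.\tag{12}$$

Here $\Theta$ is the average of $\lambda^{3/2}p$ over $j$. With $J^{ab}:=(x^a)^\top D^{ab}x^b$,

$$\Xi':=\sum_{a<b\le k}\big(J^{ab}-J^{a,k+2}-J^{k+1,b}+J^{k+1,k+2}\big).$$

By Grönwall's inequality, all $\nu_t[\phi]$ with $\phi\ge0$ are within a constant factor of $\nu[\phi]$. Integrating (12) with $\phi=gf$ gives the first claim, since $\nu_0[gf]=0$.

Next apply (12) to $gf\Xi'$ and $gf\Theta$. This replaces $\nu_t$ by $\nu_0$ within the error of (11). Omit site $n$ from the overlaps, at cost $O(1/n)$, and integrate out the $x^a$. Return from $\nu_0$ to $\nu$ within the same error. Averaging over replicas $k+1$ and $k+2$ turns $\Xi'$ into $\Xi$. □

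Take $f$ to be $\hat g$ with site $n$ omitted. By symmetry among the sites and Lemma B.1, $\nu[\hat g^2]\to0$. Thus every site average converges in $L^2$ to its one-answer mean. In particular, the Bayes grouping risk tends to $\rho(Q_*)$, and $\Theta_g$ tends to a constant $\kappa_g$.

For $g=x^a(x^b)^\top-Q$, taken entrywise, conditional independence given $y$ yields

$$\lambda\mathbb E_x(g\Xi)=\mathcal CD^{ab}+M^a+(M^b)^\top+M^0,\qquad M^a:=\sum_{l\ne a}\mathcal B\big((G^l)^\top+V^{al}\big).\tag{13}$$

The term $M^0$ is linear in the $V$'s and is the same for all $a,b$. For distinct $a,a',b,b'$, taking differences in (13) gives:

- **(V)** For $g=(x^a-x^{a'})(x^b-x^{b'})^\top$, we have $\hat g-\lambda\mathbb E_x(g\Xi)=(1-\mathcal C)\hat g$. Here $\hat g=V^{ab}-V^{ab'}-V^{a'b}+V^{a'b'}$.
- **(G)** For $g=(x^a-x^{a'})(x^{b'})^\top$, we have $\hat g-\lambda\mathbb E_x(g\Xi)=\mathcal L\hat g$ plus terms linear in the $V$'s. Here $\hat g=G^a-G^{a'}+V^{ab'}-V^{a'b'}$.

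### B.3 The central limit theorem

*Step 1 (the overlap has variance $O(1/n)$).* Put $\varepsilon_n:=\nu|D^{12}|^3+n^{-1/2}\nu|D^{12}|+n^{-1}$. For $f$ linear in the $D^{ab}$, site symmetry and (11) give

$$\nu\big[f\,(\hat g-\lambda\mathbb E_x(g\Xi))\big]=O(\varepsilon_n).$$

Testing (V) against $\hat g$ and using stability gives $\nu|V^{12}|^2=O(\varepsilon_n)$. Testing (G) against $\mathcal L\hat g$ and using Lemma 2 then gives $\nu|G^1|^2=O(\varepsilon_n)$. Finally, testing the case (13) against $D^{ab}$ gives $\nu|D^{12}|^2=O(\varepsilon_n)$.

By Lemma B.1, $\nu|D^{12}|^3\le\varepsilon\,\nu|D^{12}|^2+O(e^{-cn})$. Taking $\varepsilon$ small yields $\nu|D^{12}|^2=O(1/n)$.

*Step 2 (Stein's equation).* Put $S^a:=n^{-1/2}\sum_i\varphi(\sigma_i^a)$ and $f:=\exp(i\sum_{a\le k}t_aS^a)$. Omitting site $n$ changes $f$ by $n^{-1/2}\sum_a\varphi(x^a)\partial_af+O(1/n)$. Lemma B.2, with $k+2$ replicas, and Step 1 give

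$$\sqrt n\,\nu\big[f\,(\hat g-\lambda\mathbb E_x(g\Xi))\big]=\sum_{l\le k}\mathbb E_x[g\,\varphi(x^l)]\,\nu[\partial_lf]+\kappa_g\nu[f]+o(1).\tag{14}$$

We use three choices of $g$, with $a',b'>k$. In each case the left side vanishes for $f=1$, so $\kappa_g=0$.

For (V), every coefficient on the right vanishes. Hence $\sqrt n\,\nu[fV^{ab}]\to0$.

For (G), the only nonzero coefficient is $B$, at $l=a$. Hence $\sqrt n\,\nu[fG^a]=U\,\nu[\partial_af]+o(1)$.

For $g=\varphi(x^a)$, the quantity $\mathbb E_x(g\Xi)$ equals $\sum_{b\ne a}{\rm tr}(G^bB)$ plus terms linear in the $V$'s. With $v:=\mathbb E\varphi^2$, equation (14) becomes

$$\nu[S^af]=v\,\nu[\partial_af]+\mathcal I_*(h)\sum_{b\ne a}\nu[\partial_bf]+o(1).$$

This differential equation identifies every limit of the characteristic function. So $(S^1,\dots,S^k)$ converges to a centred Gaussian vector with variances $v$ and covariances $\mathcal I_*(h)$.

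*Step 3 (the likelihood).* Each $S^a$ is a normalized sum of bounded i.i.d. variables, so its exponential moments are bounded. The normalized score of $A$ is $\zeta_n:=\langle S^1\rangle$, and $\mathbb E\zeta_n^2=\nu[S^1S^2]\to\mathcal I_*(h)$.

Averages over $k$ replicas approximate $\langle S^1\rangle$ and $\langle e^{S^1}\rangle$ within $O(k^{-1/2})$ in $L^2$, uniformly in $n$. In the limit, $S^a$ is a common $\zeta\sim N(0,\mathcal I_*)$ plus independent $N(0,v-\mathcal I_*)$ terms. Therefore

$$\big(\zeta_n,\langle e^{S^1}\rangle\big)\Rightarrow\big(\zeta,\ e^{\zeta+(v-\mathcal I_*)/2}\big).$$

The likelihood ratio of $A$ is the posterior average of the likelihood ratio of the labels. The latter is $e^{S^1-v/2}+o_{L^1}(1)$, which proves the expansion. □

## C PROOF OF THEOREM 4

### C.1 The limit of tree counts

Construct $X$ and an independent centred Gaussian process $g(v)$, indexed by the square-integrable variables $v$ on the same space, with $\mathbb Eg(v)g(v')=\mathbb Evv'$. To do so, first define $g$ on $L^2(X)$. Then repeatedly extend it, with fresh Gaussians, to the $L^2$ space generated so far.

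A *decorated graph* $\tau$ is a connected graph carrying a function $a_u$ of the label at each vertex $u$. For a rooted decorated tree with root function $a$ and branches $\tau_j$, define recursively the Wick product

$$\omega(\tau):=a(X)\,{:}\prod_jg(\omega(\tau_j)){:}\,.$$

Then $\mathbb E\,\omega(\tau)\omega(\tau')$ is the sum over rooted isomorphisms $\iota$ of $\prod_u\mathbb E[a_ua'_{\iota u}]$. Let $\mathcal A$ be the span of the $\omega(\tau)$. It is an algebra, and decorations from an orthonormal basis give it an orthogonal basis.

Let $\mathsf N$ multiply $\omega(\tau)$ by $|\tau|$, and let $\mathsf R$ sum it over all choices of the root. The operator $\mathsf R$ is symmetric and $\mathsf R^2=\mathsf{NR}$, so $0\preceq\mathsf R\preceq\mathsf N$. Define

$$[W,W']:={\rm Cov}(W,\mathsf RW'),\qquad\|W\|_{\mathsf N}^2:=\mathbb E[W\,\mathsf NW]\ \ge\ [W,W]\ \ge\ 0.$$

Let $\bar{\mathcal A}\subset L^2$ be the completion of $\mathcal A$ in $\|\cdot\|_{\mathsf N}$.

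At finite $n$, sum $\prod_ua_u(X_{\iota u})\prod_{uv}\eta_{\iota u,\iota v}$ over injections $\iota$ of $\tau$ into $[n]$. Let $S_n(\tau)$ be this sum, centred and divided by $n^{|\tau|/2}$. Let $\omega_n(\tau)$ be the sum over injections sending the root to $1$, divided by $n^{(|\tau|-1)/2}$. Both maps extend linearly to $\mathcal A$.

**Lemma C.1.** *The $S_n(\tau)$ converge jointly, with all moments, to centred Gaussians. Non-isomorphic graphs give independent limits, and on $\mathcal A$ the covariance is $[\cdot,\cdot]$. The $\omega_n(W)$ converge jointly, with all moments, to the $W\in\mathcal A$.*

*Proof.* Expand a mixed moment of the $S_n(\tau)$. In a nonzero term every edge, and every vertex, is used at least twice. The normalization removes the terms in which some vertex is used more than twice. In the remaining terms, connectedness forces the factors to coincide in pairs. This is Wick's formula with the stated covariance. For the $\omega_n$, the same argument pairs the branches at the root, never two from one factor. This is the moment formula for Wick products. □

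The observable counterparts of $g$ and $\omega$ are

$$Y(v):=\lambda X\cdot\mathbb E[Xv]+\sqrt\lambda\,g(v),\qquad o(T):={:}\prod_jY(o(T_j)){:}\,,$$

for undecorated rooted trees $T$. The Wick product treats functions of $X$ as constants. Let $\mathcal O\subset\mathcal A$ be the span of the $o(T)$. For a polynomial $W=w(X,Y(v_1),\dots,Y(v_l))$ put

$$\Lambda W:=\lambda\sum_j\big(X\cdot\mathbb E[X\,\partial_jw]\big)\,v_j.$$

This operator lowers the depth of trees. For a connected graph $G$, let $t_G$ be the sum of $\prod_e\sqrt\lambda\,\xi_e$ over injections of $G$, centred and divided by $n^{|G|/2}$.

**Lemma C.2.** *The following hold up to errors vanishing in every $L^p$.*

1. *For a rooted tree, $t_T=S_n(W_T)$, where $W_T:=\sum_{j\ge0}\Lambda^jo(T)$. Moreover $\mathsf RW_T\in\mathcal O$.*
2. *If $G$ has a cycle, $t_G$ is a combination of $S_n(\tau)$ with every $\tau$ containing a cycle.*
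3. *The variable $\omega_n(o(T))$ equals the corresponding rooted sum of $\prod_e\sqrt\lambda\,\xi_e$, which is a function of $A$.*

*Proof.* Expand each $\xi$ as noise $\eta$ plus signal $sX\cdot X$. Consider a term with $e$ signal edges, whose noise edges form $j$ components and miss $i$ vertices. Its $L^p$ norm is $O(n^{(i-e)/2})$, by orthogonality and hypercontractivity given the labels. Connectedness gives $e\ge i+j-1$.

If $j\ge1$, the term survives only when $j=1$ and $e=i$. The signal edges then form trees hanging from a single noise component, which contains every cycle. By the law of large numbers, these hanging trees become decorations. If $j=0$, the term survives centring only when $G$ is a tree. It is then $\sqrt n$ times a U-statistic of the labels, whose Hájek projection has one decorated term for each vertex. This proves part 2.

For a tree, we obtain one term for each subtree $\tau\subseteq T$, decorated by the mean weights of what hangs from it. Root $\tau$ at its vertex nearest the root of $T$. The subtrees containing the root of $T$ sum to $o(T)$, as one sees by expanding each $Y$. In the rooted sum only these terms survive, which proves part 3.

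The subtrees inside a branch $T_j$ see the rest of $T$ as the decoration $x\mapsto\lambda x\cdot\mathbb E[X\partial_jo(T)]$ at the root of $T_j$. Hence, by induction, the subtrees rooted at depth $j$ sum to $\Lambda^jo(T)$. Finally, summing over subtrees and all their roots gives $\mathsf RW_T=\sum_{u\in T}o(T\text{ rooted at }u)$. □

The limit of the $t_G$ is nondegenerate. Indeed, in a nontrivial combination, the all-noise term of a graph with the most edges is orthogonal to every other term.

Let $\mathcal W$ be the span of the $W_T$. Since $\Lambda$ lowers depth,

$$\mathcal W=\{W\in\mathcal A:\ W-\Lambda W\in\mathcal O\}.\tag{15}$$

### C.2 The optimal statistic

Write $Q=Q_{\rm alg}$, and let $\bar{\mathcal O}$ be the closure of $\mathcal O$ in $\bar{\mathcal A}$.

*Step 1 (a chain rule).* Counting the non-root vertices of a tree branch by branch gives, for polynomials,

$$\|w(X,Y(v))\|_{\mathsf N}^2=\mathbb Ew^2+\lambda\sum_{j,l}\mathbb E[\partial_jw\,\partial_lw]\ \mathbb E[v_j\,\mathsf Nv_l].\tag{16}$$

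On its linear support, the law of $Y(v)$ is dominated by a multiple of a Gaussian law. Polynomials are dense in Gaussian Sobolev space. Applying (16) to differences therefore extends it to $v_j\in\bar{\mathcal A}$ and to smooth $w$ with polynomially bounded derivatives. It also shows that $w(X,Y(v))$ is $\|\cdot\|_{\mathsf N}$-continuous in $v$. If $w$ does not involve $X$ and every $v_j\in\bar{\mathcal O}$, the result lies in $\bar{\mathcal O}$.

*Step 2 (message passing).* Let $\mathcal F_1$ be trivial and $\mathcal F_{t+1}:=\sigma\{Y(v):v\in L^2(\mathcal F_t)\}$. Put $m_t:=\mathbb E[X|\mathcal F_t]$ and $Q_t:=\mathbb Em_tm_t^\top$.

If $v\in L^2(\mathcal F_t)$ is orthogonal to the coordinates of $m_t$, then $Y(v)$ is independent of $(X,Y(m_t))$. So $Y(m_t)$ is sufficient for $X$, and it is the one-answer channel with $P=\lambda Q_t$. Thus $Q_{t+1}=\Gamma(\lambda Q_t)\uparrow Q$. By martingale convergence, $m_t\to m$ in $L^2$. The law of $X$ given $\mathcal F_\infty$ is the one-answer posterior given $y:=Y(m)$. Every element of $\mathcal O$ is $\mathcal F_\infty$-measurable.

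By Step 1, the coordinates of $m_t$ lie in $\bar{\mathcal O}$. Their Gram matrices for $\|\cdot\|_{\mathsf N}$ satisfy $E_{t+1}=Q_{t+1}+\mathcal C_tE_t$, where $\mathcal C_t\to\mathcal C$. Stability keeps them bounded. Closed subspaces are weakly closed, so the coordinates of $m$ lie in $\bar{\mathcal O}$. By (16), their Gram matrix is $(1-\mathcal C)^{-1}Q$.

*Step 3 ($W_Q$ lies in the closure of $\mathcal W$).* By (7), $W_Q=w_0(y)+\lambda X^\top U^\top m$ for a smooth $w_0$. By (8), $\Lambda W_Q=\lambda X^\top U^\top m$. So $W_Q$ formally satisfies the condition in (15). We need polynomial approximations that satisfy it exactly.

Choose $v_j\in\mathcal O^r$ tending to $m$. Choose polynomials $p_j$ and $p_{0j}$ tending to the posterior-mean map and to $w_0$, in the Sobolev norm of $N(0,2\lambda Q)$. Then

$$v_j':=p_j(Y(v_j))\to m,\qquad W_j:=p_{0j}(Y(v_j))+\lambda X^\top U^\top v_j'\to W_Q.$$

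Also $\Lambda W_j=\lambda X^\top U_j^\top v_j$ for some $U_j\to U$.

For a polynomial $\chi$, we have $\Lambda\chi(Y(v))=\lambda X^\top M_v(\chi)\,v$, where $M_v(\chi):=\mathbb E[X\,\nabla\chi(Y(v))^\top]$. The map $M_m$ is onto the $r\times r$ matrices. Indeed, Gaussian smoothing is a bijection of polynomials, gradients can be prescribed at the distinct points $\lambda Qx_c$, and the $x_c$ span.

Fix a finite-dimensional space on which $M_m$ is bijective. For large $j$, solve $M_{v_j'}(\chi_j')=U^\top$ and $M_{v_j}(\chi_j)=U_j^\top$ in that space. The two solutions have the same limit. Hence

$$\tilde W_j:=W_j+\chi_j'(Y(v_j'))-\chi_j(Y(v_j))\to W_Q,\qquad\Lambda\tilde W_j=\lambda X^\top U^\top v_j'.$$

By (15), $\tilde W_j\in\mathcal W$.

*Step 4 (projection).* We have $\mathbb E[\varphi-W_Q\mid\mathcal F_\infty]=0$ and $\mathsf R\mathcal W\subset\mathcal O$. So $[\varphi-W_Q,W]=0$ for all $W\in\mathcal W$. By Step 3, $W_Q$ is the projection of $\varphi$ on the closure of $\mathcal W$. Since $\mathsf R\varphi=\varphi$, equation (8) gives

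$$[W_Q,W_Q]=[W_Q,\varphi]=\mathbb E[\varphi W_Q]=\mathcal I_{\rm alg}(h).\tag{17}$$

*Step 5 (all polynomials).* Since $\partial_h\mathbb Ef=\sqrt n\,{\rm Cov}(S_n(\varphi),f)$, the quantity $\mathcal I_{n,d}(h)$ is the squared norm of the projection of $S_n(\varphi)$ on polynomials of degree at most $d$. This projection is invariant under permuting the answers.

The invariant polynomials of degree at most $d$ are spanned by the monomials in the $t_G$ with at most $d$ edges in total. To see this, induct on the number of vertices. A product of connected counts is the count of their disjoint union plus counts with fewer vertices, after reducing $\xi^2$ to an affine function of $\xi$.

By Lemmas C.1 and C.2, the Gram matrix of these monomials has a nonsingular limit. So the norm of the projection converges to its value in the Gaussian limit. There the projection is linear and involves only trees. Thus $\mathcal I_d(h)$ is the squared $[\cdot,\cdot]$-norm of the projection of $\varphi$ on the $W_T$ with at most $d$ edges. By (17), it increases to $\mathcal I_{\rm alg}(h)$. □

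### C.3 Proof of Corollary 5

By Lemmas C.1 and C.2, $\sqrt n(\hat p-p)\Rightarrow N(0,\Sigma_d)$, where $\Sigma_d$ is positive definite and polynomial in $\theta$. Step 5 gives $\mathcal I_d=\dot p^\top\Sigma_d^{-1}\dot p$. Distinct roots depend smoothly on the power sums, so $\tilde\theta$ is $\sqrt n$-consistent for the sorted $\theta$. A Taylor expansion gives

$$\hat\theta-\theta=\mathcal I_d^{-1}\dot p^\top\Sigma_d^{-1}(\hat p-p(\theta))+o_{\mathbb P}(n^{-1/2}).$$

The delta method and Le Cam's third lemma give the claims about Algorithm 1.

Given Theorem 3, the convolution theorem bounds the variance of every regular estimator below by $\sigma_*^2$. Le Cam's one-step estimator, started from a discretization of $\tilde\theta$, attains the bound (Le Cam & Yang, 2000, Chapter 6). □

## D PROOF OF THE REDUCTION

*Proof of Theorem 6.* For the analysis, centre $f_n$ and average it over its internal randomness and over orderings of the answers. This preserves its covariance with $S_n(\varphi)$ and does not increase its variance.

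*Step 1 (a correlation with the residual).* The space $\mathcal A$ has countable dimension. Along a subsequence realizing the $\limsup$, we may therefore assume that $\ell(W):=\lim\mathbb E[S_n(W)f_n]$ exists for all $W\in\mathcal A$. Since $|\ell(W)|^2\le[W,W]$, the functional $\ell$ extends continuously to $\bar{\mathcal A}$. After a change of sign, the hypothesis and (17) give

$$\ell(\varphi-W_Q)\ge\ell(\varphi)-\mathcal I_{\rm alg}(h)^{1/2}>0.$$

By (7), this residual is a weighted grouping error:

$$\varphi-W_Q=(e_Z-\pi)\cdot u(\pi),\qquad u(\pi)_c:=\varphi(x_c)-\lambda x_c^\top U^\top\sum_{c'}\pi_{c'}x_{c'}.$$

*Step 2 (raising the strength).* Let $\lambda'=\lambda/\alpha$ with $\alpha<1$. Let $\pi'$ be the posterior constructed in Appendix C.2 at $\lambda'$, on the same Gaussian space. Put $R':=(e_Z-\pi')\cdot u(\pi')$, with the same affine map $u$.

By stability and the implicit function theorem, a continuous branch of fixed points passes through $Q_{\rm alg}(\lambda)$. The matrix $Q_{\rm alg}(\lambda')$ lies between $Q_{\rm alg}(\lambda)$ and this branch. So it converges to $Q_{\rm alg}(\lambda)$ as $\alpha\uparrow1$, and it remains stable.

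Each $m_t$ is $L^2$-continuous in the strength, and $\mathbb E|m-m_t|^2={\rm tr}(Q-Q_t)$. Hence $R'\to\varphi-W_Q$ in $L^2$. By (16) and the Gram matrix found in Appendix C.2, $\|R'\|_{\mathsf N}$ stays bounded. Thus $\alpha^{\mathsf N/2}R'\to\varphi-W_Q$ weakly in $\bar{\mathcal A}$. For every $\alpha$ close enough to one,

$$\beta:=\alpha^{-1}\ell(\alpha^{\mathsf N/2}R')>0.$$

Fix such an $\alpha$.

*Step 3 (the jackknife).* Take an instance of strength $\lambda'$ with $N=\lfloor n/\alpha\rfloor$ answers. Replace each verdict by a fresh ${\rm Bern}(q)$ with a suitable probability $O(1/n)$. Every $n$ answers then form an instance of strength exactly $\lambda$. For a uniformly random $n$-subset $V$, put

$$J_i:=\sqrt N\,\Big(\mathbb E_V[f_n(A_V)\mid i\in V]-\mathbb E_V[f_n(A_V)\mid i\notin V]\Big).$$

With $a=n/N$, this equals $\sqrt N\,{\rm Cov}_V(f_n,\mathbf 1_{i\in V})/(a(1-a))$. The covariance matrix of the indicators has norm $a(1-a)N/(N-1)$. Cauchy–Schwarz and symmetry therefore give

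$$\mathbb EJ_1^2=\frac1N\sum_i\mathbb EJ_i^2\le\frac{2}{a(1-a)}.$$

Averaging the original statistic over $N^2$ random ordered subsets of each kind approximates $J_1$ within $o(1)$ in $L^2$. This takes polynomial time.

Now consider $\mathbb E[\omega_N(\tau)f_n(A_V)]$. It vanishes if $1\notin V$. If $1\in V$, only injections into $V$ contribute, because every other noise edge is conditionally centred. By symmetry within $V$,

$$\mathbb E[\omega_N(\tau)J_1]=a^{|\tau|/2-1}\,\mathbb E[S_n(\tau)f_n].$$

So $\mathbb E[\omega_N(W)J_1]\to\alpha^{-1}\ell(\alpha^{\mathsf N/2}W)$ for every $W\in\mathcal A$. The right side is $L^2$-continuous in $W$, since $k\alpha^k$ is bounded.

*Step 4 (the improved grouping).* Choose $v\in\mathcal O^K$, at strength $\lambda'$, within $\varepsilon$ of $\pi'$ in $L^4$. This is possible because $\pi'$ is a smooth function of $Y(m)$, the vector $m$ is an $L^2$ limit from $\mathcal O^r$, and polynomials are dense in Gaussian $L^4$.

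By Lemma C.2, $\omega_N(v)$ can be computed from the graph in polynomial time, up to a vanishing error. Let $\bar v$ be its projection on the simplex. By Lemma C.1, the grouping risk of $\bar v$ is at most $\rho(Q_{\rm alg}(\lambda'))+O(\varepsilon)+o(1)$. Also $(e_{Z_1}-\bar v)\cdot u(\bar v)$ is within $O(\varepsilon)+o(1)$ in $L^2$ of $\omega_N\big((e_Z-v)\cdot u(v)\big)$. By Step 3, its inner product with $J_1$ is $\beta+O(\varepsilon)+o(1)$.

Output $\hat\pi:=\bar v+\kappa\,u(\bar v)J_1$. Since $u$ is bounded on the simplex, the risk along the subsequence is at most

$$\rho(Q_{\rm alg}(\lambda'))-2\kappa\beta+O(\kappa^2)+O(\varepsilon)+o(1).$$

The implied constants do not depend on $\kappa,\varepsilon\le1$. Choose $\kappa$ small, and then $\varepsilon$ small. □

*Proof of Corollary 7.* Let $\zeta$ have the limit law of the estimator, and assume that its variance is finite. Put $f_n:=\chi(\sqrt n(\hat H-H(\theta)))$, where $\chi$ is a smooth bounded truncation of the identity. Along a subsequence, $(f_n,S_n(\varphi))\Rightarrow(\chi(\zeta),S)$. Regularity and Le Cam's third lemma, applied to the labels and graph together, give

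$$\mathbb E\big[\chi(\zeta)e^{tS-t^2\mathbb E\varphi^2/2}\big]=\mathbb E\chi(\zeta+t\,\partial_hH).$$

Differentiating at zero gives $\mathbb E[\chi(\zeta)S]=\partial_hH\;\mathbb E\chi'(\zeta)$. By Theorem 6,

$$(\partial_hH)^2(\mathbb E\chi'(\zeta))^2\le\mathcal I_{\rm alg}(h)\,{\rm Var}\chi(\zeta).$$

Remove the truncation and maximize over $h$. □

## E PROOFS FOR THE GAP

In the judge model, $m=\pi$ and $C={\rm diag}(\pi)-\pi\pi^\top$. Every fixed point has $Q\mathbf 1=\theta$ and $\rho(Q)=1-{\rm tr}\,Q$. We identify $\varphi$ with a vector, so that $c_\varphi=C\varphi$. Since $C\mathbf 1=0$, the equation $\mathcal LU=B$ gives $\mathbf 1^\top U=0$.

### E.1 Proof of Theorem 8

Unprimed objects refer to $Q=Q_{\rm alg}$ and primed objects to $Q'=Q_*$. Suppose that $E:=Q'-Q\succeq0$ is nonzero.

*Step 1 (the kernel of $E$ is spanned by $\mathbf 1$).* We have $E=\lambda\int_0^1\mathbb E_t[CEC]\,dt$, along the channels $P=\lambda(Q+tE)$. Suppose $Ea=0$. Then $ECa=0$ for every posterior $\pi$ in the open simplex. A nonzero row $b$ of $E$ is nonconstant, and $b^\top Ca=0$ for all $\pi$. Taking $\pi$ near a two-point law gives $(a_c-a_{c'})(b_c-b_{c'})=0$ for all $c,c'$. Hence $a$ is constant.

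*Step 2 (coupling).* Let $y'$ be $y$ plus an independent observation with $P=\lambda E$. Then $m'=\mathbb E[X|y,y']$. Apply Lemma A.1 with

$$v=(m,m'),\qquad\Sigma=\begin{pmatrix}Q&Q\\Q&Q'\end{pmatrix},\qquad\partial_wv={\rm diag}(C,C').$$

By Step 1, the kernel of $\Sigma$ is spanned by $(\mathbf 1,-\mathbf 1)$. The norm condition follows blockwise from (6). Write $W=W_Q$ and $W'=W_{Q'}$. As in Lemma 2, $\mathcal Q(W)=\mathcal I_{\rm alg}(h)$ and $\mathcal Q(W')=\mathcal I_*(h)$.

*Step 3 (the cross term).* We have $\mathbb E[(X-m)m'^\top|y]=C-\mathbb E[C'|y]$. Hence

$$\mathbb E[\nabla W\,m'^\top]=U-\lambda\mathbb E[CUC'],\qquad\text{so}\qquad U_W=\begin{pmatrix}U&U\\0&0\end{pmatrix}.$$

The bilinear form of $\mathcal Q$ at $(W,W')$ is therefore

$$\mathbb E[WW']+\lambda\,\mathbb E\big[m^\top U(c_\varphi'-\lambda C'U'^\top m')\big].$$

Given $(y,y')$, the variable $W'-\varphi$ has mean zero and covariance $\lambda C'U'^\top m'-c_\varphi'$ with $X$. So the second term equals $-\mathbb E[W(W'-\varphi)]$. The total is $\mathbb E[W\varphi]=\mathcal I_{\rm alg}(h)$. Thus

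$$\mathcal I_*(h)-\mathcal I_{\rm alg}(h)=\mathcal Q(W'-W)\ge0.$$

*Step 4 (strictness).* Suppose equality holds. Then $U_{W'-W}=\Omega\Sigma$, and $v^\top\Omega w$ is bounded on the range of $\Sigma$. For any $c,c'$, that range contains a relatively open cone along whose rays $v\to(e_c,e_{c'})$. Hence $(e_c,e_{c'})^\top\Omega\Sigma=0$ for all $c,c'$.

The upper left block of $U_{W'-W}$ is $-U$, so all rows of $U$ are equal. Since $\mathbf 1^\top U=0$, we get $U=0$. Then $0=B\mathbf 1=\mathbb E[C]\varphi$, so $\varphi$ is constant and $h=0$.

Finally, $\theta$ is not uniform, so $\partial_hH\ne0$ for some $h$. Hence $\sigma_*^2<\sigma_{\rm alg}^2$ exactly when $E\ne0$. Since $\rho(Q)-\rho(Q')={\rm tr}\,E$, the equivalence follows. □

### E.2 Proof of Proposition 9

*Step 1 (the Bayes fixed point).* Take $\theta=u$. The identity $\Psi(P)=\frac12\mathbb E[X^\top PX]-I(X;y)$ gives

$$F(I/K)\ge\frac\lambda{4K}-\log K>\frac\lambda{4K^2}=F(uu^\top).$$

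The largest maximizer is invariant under permutations, satisfies $Q\mathbf 1=u$, and differs from $uu^\top$. It is therefore positive definite. By Steps 1–3 of Appendix A.1, it is unique and stable for almost every $\lambda$. Fix such a $\lambda$.

The Hessian of $F$ is $-\frac\lambda2(1-\mathcal C)$. So for $\theta$ near $u$, the maximizer remains unique and stable and varies continuously. By Lemma 2, $\mathcal I_*$ is uniformly positive definite near $u$. With $\varepsilon:=|\theta-u|$, the gradient of $H$ on the simplex has norm of order $\varepsilon$. Thus $\sigma_*^2=O(\varepsilon^2)$.

*Step 2 (the algorithmic fixed point).* Let $\Pi$ be the projection on $\mathbf 1^\perp$. The law of the posterior depends on $P$ only through $\Pi P\Pi$. At $\theta=u$ and $P=0$ we have $C=\Pi/K$. So the iterates $E_t:=\Pi Q_t\Pi$ satisfy

$$|E_{t+1}|\le\varepsilon^2+\lambda\big(K^{-2}+O(\varepsilon+|E_t|)\big)|E_t|.$$

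Since $\lambda<K^2$, induction gives $|E_t|=O(\varepsilon^2)$. At $Q_{\rm alg}$ we therefore have $\mathbb E|m-u|^2=O(\varepsilon^2)$ and $\|\mathcal C\|\to\lambda/K^2<1$. In particular, $\lambda$ is generic.

Let $|h|=1$. Multiplying $\mathcal LU=B$ on the right by $\Pi$ gives

$$(1-\mathcal C)(U\Pi)=\mathbb E\big[\big(C\varphi-\lambda C(U\Pi)^\top(m-u)\big)(m-u)^\top\big].$$

Hence $U\Pi=O(\varepsilon)$. Also $B\Pi=\mathbb E[C\varphi(m-u)^\top]=O(\varepsilon)$. Since $U=\Pi U$ and $B=\Pi B$,

$$\mathcal I_{\rm alg}(h)={\rm Var}(\varphi\cdot m)+\lambda\,{\rm tr}(U\Pi\,B\Pi)=O(\varepsilon^2).$$

Taking $h=(\theta-u)/\varepsilon$ bounds $\sigma_{\rm alg}^2$ below by a positive constant. Together with Step 1, this proves the proposition. □
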